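# Newton's Method with Series Corrections in Floating Point Arithmetic: Limiting Residual and Accuracy near Isolated Zeros of Holomorphic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tisseur's bounds on the limiting accuracy and limiting residual of Newton's method require a sufficiently well conditioned Jacobian at the solution. For holomorphic systems we remove this requirement by adding series corrections to the Newton step and steering the residual along a random path. Consider any isolated zero, of any multiplicity and corank. Given parameters that describe a neighborhood of this zero, and evaluation errors of the order of a sufficiently small unit roundoff $u$, the method attains a residual $O(u)$ with high probability. It uses $O(\log^6(1/u))$ evaluations, all in complex arithmetic at working precision. The bounds are uniform over all nearby systems and starting points. For the unmodified method at a simple eigenvalue of a pencil, under Tisseur's hypotheses with one constant reduced, we also bound the backward error independently of the scaling. This answers a question that she left open.

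**Key words.** Newton's method, rounding error analysis, limiting residual, limiting accuracy, singular zero, iterative refinement, generalized eigenvalue problem

**AMS subject classifications.** 65H10, 65G50, 65F15

## 1. Introduction

A small residual is a reasonable goal however ill conditioned a system $F(v)=0$ may be, since the rounded exact solution has one. The rounding error analysis of Newton's method guarantees it only for well conditioned solutions. Our aim is to close this gap for isolated zeros of holomorphic systems.

Let the Jacobian $J$ have Lipschitz constant $\beta$, let $\psi$ bound the error in the residual, and let $u\phi$ bound the backward error of forming and solving the Newton equations. For a zero $v_*$ with $J_*=J(v_*)$, Tisseur [23, Cors. 2.3 and 2.5] obtains the limiting accuracy and limiting residual

$$g\approx\|J_*^{-1}\|\psi+u\|v_*\|,\qquad \|F(\widehat v)\|\approx\psi+u\|J\|\|\widehat v\|. \tag{1.1}$$

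For the residual bound she assumes that each of

$$u\kappa(J_*),\qquad u\phi\|J^{-1}\|,\qquad \beta\|J_*^{-1}\|\|v_0-v_*\|,\qquad \beta\|J_*^{-1}\|g \tag{1.2}$$

is below $1/8$. For data of order one in fixed precision, the last condition requires $\|J_*^{-1}\|\lesssim u^{-1/2}$. The third shrinks the set of starting points to a point as $J_*$ becomes singular.

Later analyses also depend on the inverse Jacobian. These include Kelley's [10] and the recent sharpening of [23] for optimization by Brisebarre, Carrino, Mary, and Riccietti [2]. Bates, Sommese, and Wampler [1] and Timme [22] deal with ill conditioning by raising the precision. Deflation [7], [12] and endgames [9], [14] compute exactly singular zeros. Clusters of zeros are approximated in [6] when the embedding dimension is one, and are isolated in [3]. We know of no result that gives a residual $O(u)$, in working precision and at polylogarithmic cost, uniformly near a general isolated singular zero.

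We prove such a result for a modified Newton method. In place of (1.2), Theorem 2.6 assumes that $v_0$ lies well inside a bounded component of a sublevel set $\{\|F\|<\rho\}$, that the errors are small compared with $\rho$, and that $F$ can be inverted locally at $v_0$. Nothing is assumed about the Jacobian at the zeros. Corollary 2.7 removes the local invertibility condition at the price of a stronger bound on the errors, and Corollary 2.8 gives the uniform statement. The method must be supplied with bounds describing the component. Its constants are large, and we offer it as a theoretical result.

Several ingredients are classical. Following a path of residuals with the Taylor series of $F^{-1}$ was analyzed by Shub and Smale [19] for one variable in exact arithmetic. We extract Taylor coefficients by the quadrature of Lyness and Moler [13]. Our estimate for the volume near a complex hypersurface follows Renegar [17] and Demmel [5].

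The main new ingredient is a backward error analysis of the series. Telen, Van Barel, and Verschelde [21, section 4.2] estimate that the relative error in the $k$th coefficient can grow like $\kappa(J)^{k+1}u$. We show that the computed coefficients are exact for a slightly perturbed path of residuals. Cauchy's estimate then controls them, whatever their forward errors.

Section 2 contains this analysis and a sharper residual bound for the unmodified iteration. Section 3 treats eigenvalue problems, including the open problem of [23, section 5]. Section 4 gives examples that delimit the results.

## 2. Newton's method with series corrections

### 2.1. Basics and notation

Until section 2.5 we use the 2-norm on $\mathbb C^m$, and $\mathcal B(a,s)$ denotes an open ball. Arithmetic rounds to nearest, without overflow or underflow. Linear systems are solved at precision $u$. Residuals and updates are formed at precision $\bar u\le u$, and $\bar u=u$ is allowed. We make two assumptions.

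**(A1)** $F$ is holomorphic near the closure of $\mathcal B(v_0,10R)$, with values in $\mathbb C^m$. On this closed ball $\|J\|\le\Lambda$. Also $u\|v_0\|\le R$.

**(A2)** $\|F(v_0)\|\le\rho/8$, and the component $U$ of $\{v:\|F(v)\|<\rho\}$ that contains $v_0$ lies in $\mathcal B(v_0,R)$.

The inclusion in (A2) holds if $\|F\|\ge\rho$ on the sphere $\|v-v_0\|=R$. Since $\|F\|=\rho$ on $\partial U$, we have $\Lambda R\ge7\rho/8$, and $F:U\to\mathcal B(0,\rho)$ is proper.

We use the following facts [18, section 15.1]. A proper holomorphic map between domains of $\mathbb C^m$ is open and onto. Its critical values form a proper analytic subset $Z$, outside which it is a covering with finitely many sheets. If there is only one sheet, $Z$ is empty.

In our case the number of sheets is the number of zeros in $U$, counted with multiplicity. We let $\mu$ be an upper bound for it. A *branch* is a holomorphic map $G$ from a ball into $U$ with $F(G(w))=w$. If a ball in $\mathcal B(0,\rho)$ misses $Z$, every point of $U$ above it lies on a branch defined on the whole ball.

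For $f$ bounded and holomorphic on $U$, the product

$$\mathcal Nf(w)=\prod_{v\in U,\ F(v)=w}f(v),\qquad w\notin Z,$$

extends holomorphically to $\mathcal B(0,\rho)$ by Riemann's extension theorem. Because $F$ is open and $f$ is bounded, $f(v)=0$ implies $\mathcal Nf(F(v))=0$.

### 2.2. A single step

Let $\psi>0$ be the error level in (2.2) below. Let $q\ge4$ be the smallest integer with

$$16q\Lambda R\le2^q\psi, \tag{2.1}$$

and put $h=1/(2q)$, $N=q^2$, and $\zeta=\exp(2\pi\mathrm i/N)$.

**Algorithm 2.1.** *Given $v$ and a target $w$, this algorithm moves the residual a fraction $h$ of the way from $F(v)$ to $w$.*

1. Set $P_0(t)=v$ and $c_1=F(v)-w$.
2. For $k=1,\dots,q$, solve $J(v)d_k=-c_k$ and set $P_k(t)=P_{k-1}(t)+d_kt^k$, where for $k\ge2$
$$c_k=\frac{k^k}{N}\sum_{l=0}^{N-1}\zeta^{-kl}F\big(P_{k-1}(\zeta^l/k)\big).$$
3. Return $\bar v=P_q(h)$.

The vector $d_1$ is the Newton correction for $F=w$. The other corrections use averaged residuals and the same Jacobian. A step costs one factorization, $q$ solves, and at most $q^3$ evaluations of $F$.

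From now on $d_k$ denotes the computed correction, and $P_k$ and $c_k$ are defined exactly in terms of the computed corrections. In analogy with [23] we assume

$$\begin{aligned}(J(v)+E_k)d_k&=-(c_k+e_k), & \|E_k\|&\le u\phi,\quad \|e_k\|\le k^k\psi,\\ \bar v&=P_q(h)+\varepsilon, & \Lambda\|\varepsilon\|&\le h\psi.\end{aligned}\tag{2.2}$$

The matrix $E_k$ covers an inaccurate Jacobian, an unstable solver, and the rounding of the right-hand side to precision $u$. Apart from these bounds the errors are arbitrary. We need (2.2) only when $v\in U$, $\|w\|\le\rho$, and the corrections already computed satisfy $\|d_j\|\le\frac83Rj^j$.

Two elementary bounds will be used repeatedly:

$$\sum_{j=1}^k(j/k)^j<3,\qquad \sum_{j=1}^q(jh)^j\le4h. \tag{2.3}$$

They follow from $(j/k)^j\le2^{-\min(j,k-j)}$ and $(jh)^j\le jh\,2^{1-j}$.

Let us check that (2.2) can be realized. Suppose that one evaluation of $F$ has error at most $\psi_F$. Round the scalar weights once, and use compensated summation, whose error is $O(\bar u)$ times the sum of the moduli of the terms [8, section 4.3]. Carry the compensation term of the iterate from one step to the next.

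By (2.3), each argument of $F$ is a sum of terms of total norm at most $\|v_0\|+9R$, and the values of $F$ have norm at most $11\Lambda R$. The terms of $P_q(h)-v$ have total norm at most $11hR$, so $\|\varepsilon\|=O(\bar uhR+\bar u^2\|v\|)$. Hence (2.2) holds with

$$\psi=\psi_F+c\,\bar u\Lambda(\|v_0\|+R) \tag{2.4}$$

for an absolute constant $c$, once $\bar u(1+\|v_0\|/R)$ is below an absolute constant. That condition keeps the rounded arguments in the domain, and it gives $N\bar u\le1$ and hence $\bar u\le h$.

**Theorem 2.2.** *Assume* (A1), (A2), *and* (2.2). *Let $G$ be a branch on $\mathcal B(F(v),s)$ with $G(F(v))=v$ and $\|G-v\|\le\delta\le2R$. If*

$$\|w-F(v)\|\le s/2,\qquad \theta:=\psi+u\phi\delta\le s/16,$$

*then Algorithm 2.1 is well defined, $\bar v=G(F(\bar v))$, and*

$$\|F(\bar v)-(1-h)F(v)-hw\|\le10h\theta. \tag{2.5}$$

*Proof.* Write $J=J(v)$. Cauchy's estimate gives $\|J^{-1}\|=\|G'(F(v))\|\le\delta/s$. Hence $\|J^{-1}E_k\|\le1/16$, so $J+E_k$ is nonsingular. It also follows that $s\le\Lambda\delta$. By (2.1),

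$$4\Lambda\delta\,2^{-q}\le h\psi. \tag{2.6}$$

We prove by induction on $k$ that

$$F(P_k(t))=F(v)+t(w-F(v))+\sum_{j=1}^kg_jt^j+O(t^{k+1}), \tag{2.7}$$

$$\|g_j\|\le2\theta j^j,\qquad \|d_j\|\le\tfrac43\delta j^j\qquad(1\le j\le k). \tag{2.8}$$

By (2.3), the bounds (2.8) imply, for $k\ge1$,

$$\|P_k(t)-v\|\le4\delta,\qquad \|F(P_k(t))-F(v)\|\le4\Lambda\delta\qquad(|t|\le1/k). \tag{2.9}$$

In particular these points lie in $\mathcal B(v_0,9R)$.

The case $k=0$ is trivial. Assume the claim for $k-1$ and write $F(P_{k-1}(t))=\sum_n\Phi_nt^n$. If $k\ge2$, then (2.9) gives $\|\Phi_n\|\le4\Lambda\delta(k-1)^n$ for $n\ge1$. Since $k<N$,

$$c_k=\Phi_k+a_k,\qquad a_k=\sum_{j\ge1}\Phi_{k+jN}k^{-jN}.$$

Using $(1-1/k)^N\le\mathrm e^{-q}$ and (2.6), we find

$$\|a_k\|\le\frac{4\Lambda\delta k^k}{\mathrm e^q-1}\le\psi k^k.$$

For $k=1$ put $a_1=0$.

Define $d'$ by $Jd'=-(c_k+e_k)$, and let $P(t)=P_{k-1}(t)+d't^k$. Adding $d't^k$ changes the $k$th coefficient of $F(P_{k-1}(t))$ by $Jd'$ and leaves the lower ones unchanged. Therefore $F(P(t))=W(t)+O(t^{k+1})$, where

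$$W(t)=F(v)+t(w-F(v))+\sum_{j<k}g_jt^j-(a_k+e_k)t^k.$$

For $|t|\le1/k$, (2.3) gives $\|W(t)-F(v)\|\le s/2+6\theta<s$. Thus $G(W(t))-v$ is holomorphic on this disk and bounded by $\delta$.

Since $G\circ F$ is the identity near $v$, we have $P(t)=G(W(t))+O(t^{k+1})$. Cauchy's estimate now yields $\|d'\|\le\delta k^k$, and so

$$\|d_k\|=\|(I+J^{-1}E_k)^{-1}d'\|\le\tfrac43\delta k^k.$$

Equation (2.7) holds with $g_k=-a_k-e_k-E_kd_k$, whose norm is at most $2\theta k^k$. This completes the induction.

Let $0\le t\le h$. By (2.9), the terms of degree greater than $q$ in $F(P_q(t))$ have total norm at most $4\Lambda\delta\sum_{n>q}2^{-n}\le h\psi$. Together with (2.3) this gives

$$\|F(P_q(t))-F(v)-t(w-F(v))\|\le9h\theta.$$

As $\|\varepsilon\|\le h\psi/\Lambda\le h\delta\le R$, adding $\varepsilon$ keeps us in the domain and changes $F$ by at most $h\psi$. This proves (2.5).

Finally, let $\gamma$ be the path that follows $P_q$ on $[0,h]$ and then the segment to $\bar v$. Along it, $\|F-F(v)\|\le hs/2+10h\theta<s$. The set of parameters at which $\gamma=G(F(\gamma))$ is nonempty and closed. It is also open, because $J$ is nonsingular on the image of $G$ and so $F$ is locally injective there. Hence it contains the endpoint. ∎

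Neither $\beta\|J^{-1}\|^2$ nor a power of $\kappa(J)$ appears. The errors need only be small compared with the radius $s$ on which $F$ can be inverted. The shrinking radii $1/k$ prevent the $q$ errors $e_k$ from accumulating.

### 2.3. Forward error

The next lemma bounds $\delta$ and converts residuals into forward errors. Its last step is Pólya's projection argument for lemniscates [16].

**Lemma 2.3.** *Assume* (A1) *and* (A2), *and let $\|w\|\le\rho/2$ and $0<s\le\rho/2$. Every connected set $V\subset U$ with $F(V)\subset\mathcal B(w,s)$ has diameter at most*

$$16R(s/\rho)^{1/\mu}.$$

*Every $v\in U$ with $\|F(v)\|<s$ lies within this distance of a zero of $F$ in $U$.*

*Proof.* The bound increases with $\mu$, so we may take $\mu$ to be the number of sheets. Given $v',v''\in V$ at distance $l$, choose a unit vector $y$ with $y^*(v'-v'')=l$, and put $\ell(v)=y^*(v-v_0)$.

The function $\chi(z,w')=\mathcal N(z-\ell)(w')$ is a monic polynomial of degree $\mu$ in $z$, and $|\chi|\le(2R)^\mu$ for $|z|\le R$. Since $\chi(\ell(v),F(v))=0$, the Schwarz lemma on $\mathcal B(w,\rho/2)$ gives

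$$|\chi(\ell(v),w)|\le4(2R)^\mu s/\rho,\qquad v\in V.$$

Let $z_j$ be the roots of $\chi(\cdot,w)$. The real polynomial $\prod_j(x-\operatorname{Re}z_j)$ obeys the same bound on $\operatorname{Re}\ell(V)$, which contains an interval of length $l$. By Chebyshev's theorem its maximum modulus on that interval is at least $2(l/4)^\mu$. Hence $l\le8R(2s/\rho)^{1/\mu}$, which proves the first claim.

For the second, the component of $U\cap F^{-1}(\mathcal B(0,s))$ containing $v$ is mapped properly to $\mathcal B(0,s)$. The map is therefore onto, and the component contains a zero. ∎

### 2.4. Residual

To apply Theorem 2.2 repeatedly we need targets that stay away from $Z$. Put

$$D=m\mu\log_2(4\Lambda R/\rho)\ge1.$$

**Lemma 2.4.** *Assume* (A1) *and* (A2). *Let $w$ be uniformly distributed in $\mathcal B(a,s)$, where $\|a\|\le\rho/4$ and $s\le\rho/8$. For $0<\epsilon\le s/(2m^2)$,*

$$\Pr\{\operatorname{dist}(w,Z)<\epsilon\}\le\mathrm e^3m^2D(\epsilon/s)^2.$$

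*Proof.* Again we may take $\mu$ to be the number of sheets. The function $\Delta=\mathcal N(\det J)$ has zero set $Z$, and $|\Delta|\le\Lambda^{m\mu}$. Let $L(z,t)$ be the mean of $\log|\Delta|$ over $\partial\mathcal B(z,t)$.

We use Lelong's theorems [11, Chap. 2], [4, Chap. III]. There is a positive measure $\sigma$, a multiple of the Laplacian of $\log|\Delta|$, such that

$$\nu(z,t)=\sigma(\mathcal B(z,t))/t^{2m-2}$$

is nondecreasing in $t$, is at least $1$ when $z\in Z$, and satisfies

$$L(z,t_2)-L(z,t_1)=\int_{t_1}^{t_2}\nu(z,t)\,\frac{dt}{t}.$$

A geometric mean is at most the sum of its terms, and $|\det J|^2$ is the real Jacobian of $F$. Hence

$$\int_{\mathcal B(a,\rho/4)}|\Delta|^{-2/\mu}\le\int_{\mathcal B(a,\rho/4)}\ \sum_{v\in U,\ F(v)=w'}|\det J(v)|^{-2}\,dw'\le\operatorname{vol}\mathcal B(v_0,R).$$

By Jensen's inequality, the mean of $\log|\Delta|$ over $\mathcal B(a,\rho/4)$ is at least $-m\mu\log(4R/\rho)$. The same lower bound holds for $L(a,\rho/4)$, since $L(a,\cdot)$ is nondecreasing. As $L(a,\rho/2)\le m\mu\log\Lambda$, we obtain $\nu(a,\rho/4)\le D$.

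Let $\epsilon'=(m+1)\epsilon\le s$ and $X=\sigma(\mathcal B(w,\epsilon'))$. If $\operatorname{dist}(w,Z)<\epsilon$, this ball contains a ball of radius $m\epsilon$ centered on $Z$, so $X\ge(m\epsilon)^{2m-2}$. By Fubini's theorem,

$$\mathbb EX\le(\epsilon'/s)^{2m}\sigma(\mathcal B(a,s+\epsilon'))\le(\epsilon'/s)^{2m}D(s+\epsilon')^{2m-2}.$$

Markov's inequality bounds the probability by

$$m^2D(\epsilon/s)^2(1+1/m)^{2m}(1+\epsilon'/s)^{2m-2}.$$

The last two factors are at most $\mathrm e^2$ and $\mathrm e$. ∎

Fix a failure probability $p\in(0,1)$. For $\mu\ge2$ define

$$K=\frac{10^5m^2D}{p},\qquad r=K\left(200\psi+\rho\Big(\frac{3200u\phi R}{\rho}\Big)^{\mu/(\mu-1)}\right). \tag{2.10}$$

For $\mu=1$ put $K=4$ and $r=200K\psi$. Let

$$s(t)=\frac{r+\rho t/q}{K},\qquad t_0=0,\qquad t_{j+1}=\min\Big(1,\ t_j+\frac{h\,s(t_j)}{4\rho}\Big),$$

and let $n$ be the first index with $t_n=1$.

**Algorithm 2.5.** *Given $v_0$ and the parameters $R,\rho,\Lambda,\mu,\psi,\phi,p$, this algorithm refines $v_0$.*

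1. Compute $a$ with $\|a-F(v_0)\|\le\psi$. Then draw $\xi$ uniformly from $\mathcal B(0,\rho/8)$.
2. List the targets $(1-t_j)a+t_j\xi$ for $j=0,\dots,n$. Continue with $t_j\xi$ for $j=n-1,n-2,\dots$, ending at the first $j$ with $t_j\le r/\rho$. Call the targets $w_0,\dots,w_M$.
3. For $i=0,\dots,M-1$, obtain $v_{i+1}$ by applying Algorithm 2.1 to $v_i$ and $w_i$.
4. Round $v_M$ to precision $u$ and return the result $\widehat v$.

Errors made in forming a target are counted in $e_1$. We can now state the main result.

**Theorem 2.6.** *Assume* (A1), (A2), (2.2), *and*

$$3200u\phi R\le\rho,\qquad r\le\rho/4. \tag{2.11}$$

*Assume also that*

**(A3)** *there is a branch $G_0$ on $\mathcal B(F(v_0),r)$ with $G_0(F(v_0))=v_0$.*

*Then, with probability at least $1-p$ over $\xi$ and for all errors satisfying* (2.2), *Algorithm 2.5 is well defined and there is a zero $v_*\in U$ of $F$ such that*

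$$\|F(\widehat v)\|\le r+u\Lambda\|\widehat v\|,\qquad \|\widehat v-v_*\|\le16R(r/\rho)^{1/\mu}+u\|\widehat v\|. \tag{2.12}$$

*The algorithm uses $O(Kq^3)$ Jacobians and $O(Kq^6)$ evaluations of $F$, where $q=O(\log(\Lambda R/\psi))$. If $\mu=1$, then* (A3) *is automatic and the conclusion holds for every $\xi$.*

*Proof.* By (2.1) and $\Lambda R\ge7\rho/8$, we have $\rho/r\le2^{q-5}$. Except at the last grid point, $s(t_{j+1})=(1+1/(8Kq^2))s(t_j)$, while $s(1)/s(0)\le2^q$. Thus $M\le2n=O(Kq^3)$, which gives the operation counts.

The targets lie on the two segments $w(t)=(1-t)a'+t\xi$, $0\le t\le1$, with $a'\in\{a,0\}$. On both, $\|w(t)\|\le\rho/4$, $\|w'(t)\|\le3\rho/8$, and $s(t)\le\rho/8$.

*Avoiding the critical values.* We show that with probability at least $1-p$ both segments satisfy

$$\operatorname{dist}(w(t),Z)\ge s(t),\qquad r/\rho\le t\le1. \tag{2.13}$$

For $\mu=1$ the set $Z$ is empty, so let $\mu\ge2$. Cover the range of $t$ by at most $q$ intervals $[T,2T]$, with $T=2^jr/\rho$ and $j\ge0$. For each interval put

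$$S=s(2T),\qquad x=\frac{S}{T\rho}=\frac{2^{-j}+2/q}{K}.$$

If (2.13) fails in this interval, then $\operatorname{dist}(w(t'),Z)<2S$ at one of the points $t'=T(1+ix)\le\min(2T,1)$, $i=0,1,\dots$. There are at most $2/x$ such points. Each $w(t')$ is uniformly distributed in a ball of radius $t'\rho/8$, and

$$\frac{2S}{t'\rho/8}\le16x\le\frac1{2m^2}.$$

By Lemma 2.4, the probability of failure in the interval is at most $512\mathrm e^3m^2Dx$. The values of $x$ sum to at most $4/K$. The total for both segments is therefore at most $4096\mathrm e^3m^2D/K\le p$.

*Following the targets.* Assume (2.13). Let $\tau_i$ be the parameter of $w_i$ and put $s_i=s(\tau_i)$. Since $s(\cdot)$ is increasing, $|\tau_{i+1}-\tau_i|\le hs_i/(4\rho)$ on both segments. Hence

$$\|w_{i+1}-w_i\|\le\tfrac3{32}hs_i,\qquad s_{i+1}\ge(1-h/64)s_i. \tag{2.14}$$

Call $i$ *initial* if $w_i$ is on the first segment and $\tau_i\le r/\rho$. We prove by induction that

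$$v_i\in U,\qquad \|F(v_i)-w_i\|\le s_i/3, \tag{2.15}$$

and that $v_i=G_0(F(v_i))$ for initial $i$. This is true for $i=0$, since $\psi\le s_0/200$.

Suppose it is true for some $i<M$. We claim that $v_i$ lies on a branch $G$ defined on $\mathcal B(w_i,s_i)$. If $i$ is initial, then

$$\|w_i-F(v_0)\|+s_i\le\psi+\tfrac38r+\tfrac5{16}r<r,$$

and we take the restriction of $G_0$. Otherwise $\tau_i>r/\rho$, and the ball misses $Z$ by (2.13).

Lemma 2.3 shows that $\|G-v_i\|\le\delta:=\min(2R,16R(s_i/\rho)^{1/\mu})$. Because $s_i\ge r/K$, the definition of $r$ and (2.11) give $\psi\le s_i/200$ and

$$u\phi\delta\le\frac{s_i}{200}\cdot\frac{3200u\phi R}{\rho}\Big(\frac{s_i}{\rho}\Big)^{1/\mu-1}\le\frac{s_i}{200}.$$

Theorem 2.2 therefore applies with $s=2s_i/3$ and $\theta\le s_i/100$. It gives $v_{i+1}=G(F(v_{i+1}))\in U$ and, with (2.14),

$$\|F(v_{i+1})-w_{i+1}\|\le\Big(\frac{1-h}{3}+\frac h{10}+\frac{3h}{32}\Big)s_i\le\frac{s_{i+1}}3.$$

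This completes the induction.

*The last iterate.* Since $\tau_M\le r/\rho$, (2.15) yields $\|F(v_M)\|\le r/8+5r/48<r$. By Lemma 2.3 there is a zero within $16R(r/\rho)^{1/\mu}$ of $v_M$. The final rounding moves $v_M$ by at most $u\min(\|\widehat v\|,\|v_M\|)\le2R$, so $\widehat v$ is in the domain and (2.12) follows. ∎

For $\mu=1$, the bounds (2.12) have the form (1.1) up to absolute constants, with $R/\rho$ in the role of $\|J_*^{-1}\|$. As in [23], they are then independent of the solver.

For $\mu\ge2$, the zeros may be singular or arbitrarily close together. The factor multiplying $\psi$ is $O(p^{-1}m^3\mu\log(4\Lambda R/\rho))$. The solver error enters to the power $\mu/(\mu-1)$, so asymptotically the solver needs only a fraction $1-1/\mu$ of the digits of the residual.

Assumption (A3) concerns only the starting point. It holds if $\operatorname{dist}(F(v_0),Z)\ge r$. It also holds if $\|J(v_0)^{-1}\|\le b$, $J$ has Lipschitz constant $\beta$ for $\|v-v_0\|\le2br$, and

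$$4\beta b^2r\le1. \tag{2.16}$$

Indeed, for $w\in\mathcal B(F(v_0),r)$ the map $v\mapsto v-J(v_0)^{-1}(F(v)-w)$ is then a contraction of that closed ball into itself. Its fixed point is holomorphic in $w$ and lies in $U$ by connectedness.

A singular starting point can be handled with one extra unknown. Let $Q$ satisfy

$$\|Q\|\le1,\qquad \Big\|\Big(J(v_0)+\frac{\rho}{64R}Q\Big)^{-1}\Big\|\le\frac{128R}{\rho}. \tag{2.17}$$

A unitary polar factor of $J(v_0)$ satisfies this with $64$ in place of $128$. So $0.9$ times a polar factor obtained from a backward stable SVD satisfies (2.17), when the errors in $J(v_0)$ and in the SVD are small compared with $\rho/R$. Define

$$\widetilde F(v,y)=\begin{bmatrix}F(v)+\dfrac{\rho y}{4R^2}Q(v-v_0)\\[2mm] \rho y/R\end{bmatrix},\qquad \widetilde v_0=(v_0,R/16).$$

**Corollary 2.7.** *Assume* (A1) *with $20R$ in place of $10R$,* (A2) *with $\|F(v_0)\|\le\rho/16$, and* (2.17). *Apply Algorithm 2.5 to $\widetilde F$ from $\widetilde v_0$, with errors satisfying* (2.2), *and with parameters*

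$$\widetilde R=2R,\qquad \widetilde\rho=3\rho/4,\qquad \widetilde\Lambda=13\Lambda,\qquad \widetilde\mu=\mu.$$

*Suppose that $3200u\phi\widetilde R\le\widetilde\rho$ and that the resulting value $\widetilde r$ of $r$ is at most $2^{-17}\rho^2/(\Lambda R)$. Then all hypotheses of Theorem 2.6 hold for $\widetilde F$. With probability at least $1-p$, the output $(\widehat v,\widehat y)$ satisfies* (2.12) *for $\widetilde F$, and*

$$\|F(\widehat v)\|\le2\|\widetilde F(\widehat v,\widehat y)\|.$$

*Proof.* We now have $\rho/R\le16\Lambda/15$. Within $20R$ of $\widetilde v_0$ it follows that $\|\widetilde J\|\le\Lambda+11.1\rho/R\le13\Lambda$. Also $u\|\widetilde v_0\|\le2R$. This gives (A1).

Next, $\|\widetilde F(\widetilde v_0)\|\le\sqrt2\rho/16\le\widetilde\rho/8$. If $\|\widetilde F(v,y)\|<\widetilde\rho$, then $|y|<3R/4$. For such $y$ and $v\in\partial U$, the first block of $\widetilde F$ has norm at least $13\rho/16>\widetilde\rho$. So the component $\widetilde U$ lies in $U\times\{|y|<3R/4\}$, which gives (A2).

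For small $w\notin Z$, the preimages of $(w,0)$ in $\widetilde U$ have the form $(v,0)$ with $v\in U$ and $F(v)=w$. They are nonsingular points of $\widetilde F$, so there are at most $\mu$ sheets.

The matrix $\widetilde J(\widetilde v_0)$ is block diagonal, and by (2.17) its inverse has norm at most $b=128R/\rho$. Cauchy's estimate gives the Lipschitz constant $\beta=2\Lambda/R$ within $10R$ of $\widetilde v_0$. The bound on $\widetilde r$ is then exactly (2.16). It also implies $2b\widetilde r\le R$ and $\widetilde r\le\widetilde\rho/4$. Thus (A3) and (2.11) hold.

Finally, the last iterate lies in $\widetilde U$, so $\|\widehat v-v_0\|\le3R$. The last inequality now follows from the definition of $\widetilde F$. ∎

**Corollary 2.8.** *Let $F_0$ be holomorphic near an isolated zero $z_*$ of multiplicity at most $\mu$, where $\mu\ge2$. There are $R,\rho,\Lambda,\epsilon>0$ such that, for any $C_0>0$ and $p\in(0,1)$, there are $C,u_0>0$ with the following property.*

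*Let $F$ be holomorphic with $\|F-F_0\|\le\epsilon$ on $\mathcal B(z_*,22R)$, let $v_0\in\mathcal B(z_*,\epsilon)$, and let $\bar u\le u\le u_0$. Suppose that $F$ is evaluated with error at most $C_0\bar u$, and that the Jacobian error and the backward error of the solver are at most $C_0u$. Then, with probability at least $1-p$, the method of Corollary 2.7 returns $\widehat v$ such that*

$$\|F(\widehat v)\|\le Cu,\qquad \operatorname{dist}(\widehat v,F^{-1}(0))\le C\big(\bar u^{1/\mu}+u^{1/(\mu-1)}\big).$$

*It uses at most $C\log^6(1/\bar u)$ evaluations.*

*Proof.* Choose $R$ so that $F_0$ is holomorphic near the closure of $\mathcal B(z_*,22R)$ and has no other zero with $\|v-z_*\|\le R/2$. Let $2\rho$ be the minimum of $\|F_0\|$ on $\partial\mathcal B(z_*,R/2)$. Take $\epsilon\le\min(\rho,R/2)$ so small that $\|F(v_0)\|\le\rho/16$ for all admissible $F$ and $v_0$.

Then $\|F\|\ge\rho$ on that sphere, so $U\subset\mathcal B(z_*,R/2)\subset\mathcal B(v_0,R)$. By Rouché's theorem $F$ has at most $\mu$ zeros there, and Cauchy's estimate gives a common $\Lambda$.

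By (2.4) we may take $\psi$ to be a fixed multiple of $\bar u$, and $\phi$ to be a constant. Then $\widetilde r=O(\bar u+u^{\mu/(\mu-1)})$ uniformly in $F$ and $v_0$, and Corollary 2.7 applies for small $u$. The zeros of $\widetilde F$ are the points $(v_*,0)$ with $F(v_*)=0$, so (2.12) gives both bounds. ∎

With $\bar u=u$ the forward error is $O(u^{1/\mu})$. For $\mu=2$ and $\bar u=u^2$ it is $O(u)$. Thus doubling the precision of the residuals and updates gives working accuracy at a double zero, or at two arbitrarily close zeros, with all linear systems solved at working precision.

### 2.5. The unmodified iteration

When the quantities (1.2) are small, the residual bound in (1.1) can be sharpened without changing the method. In this section $F$ may be real, the norm is any absolute norm, and we assume only that $J$ has Lipschitz constant $\beta$. The iteration is

$$(J(v_i)+E_i)d_i=F(v_i)+e_i,\qquad z_i=v_i-d_i,\qquad v_{i+1}=fl(z_i),$$

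so that $|v_{i+1}-z_i|\le u\min(|z_i|,|v_{i+1}|)$ componentwise.

**Theorem 2.9.** *Let $F(v_*)=0$ with $J_*$ nonsingular, and put $b=\|J_*^{-1}\|$ and $\Omega=\{v:\beta b\|v-v_*\|\le1/8\}$. Assume that*

$$v_0\in\Omega,\qquad u\kappa(J_*)\le\tfrac18,\qquad \beta b(b\psi+u\|v_*\|)\le\tfrac1{24}. \tag{2.18}$$

*Assume also that $\|J(v_i)^{-1}\|\|E_i\|\le1/8$ and $\|e_i\|\le u\|F(v_i)\|+\psi$ whenever $v_i\in\Omega$. Then all iterates lie in $\Omega$, and*

$$\|F(v_{i+1})\|\le\tfrac12\|F(v_i)\|+\tfrac43\psi+\|F(v_{i+1})-F(z_i)\|. \tag{2.19}$$

*Proof.* Let $v=v_i\in\Omega$ and drop the subscripts. Note that $u\le1/8$. Neumann series give

$$\|(J+E)^{-1}\|\le\tfrac{64}{49}b,\qquad \|(J+E)^{-1}\|\|E\|\le\tfrac17.$$

The Lipschitz condition gives $\|F(v)\|\le\frac{17}{16}\|J_*\|\|v-v_*\|$ and $\|J(v-v_*)-F(v)\|\le\frac\beta2\|v-v_*\|^2$. From

$$z-v_*=(J+E)^{-1}\big(E(v-v_*)+J(v-v_*)-F(v)-e\big)$$

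we obtain

$$\beta b\|z-v_*\|\le\tfrac1{56}+\tfrac{64}{49}\big(\tfrac1{128}+\tfrac{17}{1024}+\beta b^2\psi\big)\le\tfrac1{20}+\tfrac43\beta b^2\psi\le\tfrac18.$$

Since $\|v_{i+1}-v_*\|\le\frac98\|z-v_*\|+u\|v_*\|$, it follows that

$$\beta b\|v_{i+1}-v_*\|\le\tfrac9{160}+\tfrac32\cdot\tfrac1{24}\le\tfrac18.$$

Both $v$ and $z$ lie in $\Omega$, so $\beta b\|d\|\le1/4$. As $F(v)-Jd=Ed-e$,

$$\begin{aligned}\|F(z)\|&\le\|e\|+\|Ed\|+\tfrac\beta2\|d\|^2\\&\le\|e\|+\big(\tfrac17+\tfrac8{49}\big)\|F(v)+e\|\le\tfrac{23}{49}\|F(v)\|+\tfrac{64}{49}\psi.\end{aligned}$$

This implies (2.19). ∎

To first order, the last term of (2.19) is at most $u\|\,|J||v_{i+1}|\,\|$. Unlike $u\|J\|\|v_{i+1}\|$, this is unaffected by rescaling the unknowns. Keeping this error in componentwise form is familiar from Skeel's analysis of linear systems [20].

## 3. Applications

We normalize eigenvectors by $x^{(1)}=1$, where $x^{(1)}$ is the first component after a permutation if necessary. For an $n\times n$ matrix polynomial $T(\lambda)=\sum_{j=0}^\ell\lambda^jA_j$, the normwise backward error of an approximate eigenpair is [24]

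$$\eta(x,\lambda)=\frac{\|T(\lambda)x\|}{\big(\sum_j|\lambda|^j\|A_j\|\big)\|x\|}.$$

We assume throughout that $n\ge2$ and that $T$ is regular.

### 3.1. Defective and nearly defective eigenvalues

Take $F(x,\lambda)=(T(\lambda)x,\ x^{(1)}-1)$. For a pencil, the Jacobian is singular at every multiple eigenvalue [23, Lem. 3.3], so the analysis of [23] does not apply there.

**Corollary 3.1.** *Let $(x_*,\lambda_*)$ be a finite eigenpair of $T_0$, of geometric multiplicity one and any algebraic multiplicity, and let $p\in(0,1)$. There are neighborhoods of the coefficients of $T_0$ and of $(x_*,\lambda_*)$, and constants $C,u_0$, with the following property. For every $T$ and every starting pair in these neighborhoods, and for $\bar u=u\le u_0$, the method of Corollary 2.8 with a backward stable solver returns a pair with $\eta\le Cu$, with probability at least $1-p$.*

*Proof.* The eigenvalues of $T_0$ are isolated, and the normalized eigenvector for $\lambda_*$ is unique. So $(x_*,\lambda_*)$ is an isolated zero. On bounded sets, $F$ and $J$ are evaluated with errors $O(u)$. Corollary 2.8 gives $\|T(\widehat\lambda)\widehat x\|=O(u)$ and $\widehat x^{(1)}=1+O(u)$.

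Since $T_0(\lambda_*)$ has rank $n-1\ge1$, the denominator of $\eta$ is bounded away from zero when $R$ and the neighborhoods are small. ∎

The constant $C$ does not depend on how the eigenvalue splits when $T_0$ is perturbed to $T$.

### 3.2. Generalized eigenvalue problem

We return to the unmodified iteration, in the $\infty$-norm. As in [23], let

$$F(x,\lambda)=\begin{bmatrix}(A-\lambda B)x\\ \alpha(x^{(1)}-1)\end{bmatrix},\qquad \alpha=\max(\|A\|,\|B\|),\qquad \beta=2\|B\|.$$

Put $\omega(x,\lambda)=(\|A\|+|\lambda|\|B\|)\|x\|$. The residual error satisfies $\|e_i\|\le u\|F(v_i)\|+\bar\gamma_n\omega(v_i)$, where $\bar\gamma_n=cn\bar u/(1-cn\bar u)$ for a small constant $c$ [23, (3.5)]. Algorithms 4.1 and 4.2 of [23] apply no correction to $x^{(1)}$, which therefore remains exactly $1$.

Tisseur's bound on the limiting backward error [23, Cor. 3.5] is

$$\bar\gamma_n+u(3+|\lambda|)\max\big(\|A\|/\|B\|,\ \|B\|/\|A\|\big).$$

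She observed no dependence on $|\lambda|$ or on the ratio of the norms in her experiments, and asked for a sharper bound. Both factors can be removed. For the standard eigenproblem, componentwise stability of Newton refinement was studied earlier by Głuchowska-Jastrzębska and Smoktunowicz [15].

**Corollary 3.2.** *Let $\lambda_*$ be a finite simple eigenvalue, with $\|x_*\|=x_*^{(1)}=1$, and suppose that the iteration leaves $x^{(1)}=1$ uncorrected. Assume* (2.18) *with $\psi=(17/16)^2\bar\gamma_n\omega(v_*)$, and assume that $\|J(v_i)^{-1}\|\|E_i\|\le1/8$ whenever $v_i\in\Omega$. Then, for all $i$,*

$$\eta(x_i,\lambda_i)\le2^{1-i}\eta(x_0,\lambda_0)+4\bar\gamma_n+6u.$$

*Proof.* Write $\omega_*=\omega(v_*)$. The last column of $J_*$ has norm at most $\|B\|$, and the second has norm at most $\omega_*$. Hence $1/b\le\min(\|B\|,\omega_*)$.

On $\Omega$ we therefore have $\|x-x_*\|\le1/16$ and $\|B\||\lambda-\lambda_*|\le\omega_*/16$, so that

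$$(15/16)^2\omega_*\le\omega(v)\le(17/16)^2\omega_*. \tag{3.1}$$

Thus Theorem 2.9 applies with the stated $\psi$.

Write $v_{i+1}=(x,\lambda)$ and $z_i=(x+\Delta x,\lambda+\Delta\lambda)$, where $|\Delta x|\le u|x|$ and $|\Delta\lambda|\le u|\lambda|$. The last component of $F$ vanishes at both points, so

$$\|F(z_i)-F(v_{i+1})\|=\|(A-\lambda B)\Delta x-\Delta\lambda\,B(x+\Delta x)\|\le(2+u)u\,\omega(v_{i+1}).$$

Summing the recurrence (2.19) and using (3.1), we obtain

$$\eta(x_i,\lambda_i)\le(17/15)^2\big(2^{-i}\eta(x_0,\lambda_0)+\tfrac83\bar\gamma_n+\tfrac{17}4u\big),$$

which implies the result. ∎

## 4. Examples

*Example 1 (the orders are optimal).* With evaluation errors of size $\psi$, the functions $z^\mu$ and $z^\mu-\psi$ can return identical values and derivatives. Any output then has residual at least $\psi/2$ for one of them, and forward error at least $\psi^{1/\mu}/2$ for one of them. The powers of $\psi$ in (2.12) therefore cannot be improved in this error model.

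*Example 2 (comparison with the earlier theory).* One might try to approach a singular zero by applying [23] to $F(v)=w$ along a path of targets $w$. For $F(x,y)=(x^\mu,\ y-x^2)$ we have $\beta\ge2$ and $\|J^{-1}\|\ge\mu^{-1}\|F\|^{-(\mu-1)/\mu}$. With $\psi\approx u$, the last quantity in (1.2) is too large once $\|F\|$ falls below order $u^{\mu/(2\mu-2)}$. This is $u^{3/4}$ for $\mu=3$, and the exponent tends to $1/2$ as $\mu$ grows. Corollary 2.8 reaches order $u$ for every $\mu$.

*Example 3 (the method must be modified).* The polynomials $z^3-2\epsilon^2z+2\epsilon^3$ tend to $z^3$ as $\epsilon\to0$. For them the ordinary Newton iteration has the classical attracting cycle $\{0,\epsilon\}$, on which the residual is at least $\epsilon^3$. If $\epsilon$ is a power of $2$, the cycle is computed exactly in binary arithmetic. So Corollary 2.8 is false for the ordinary iteration.

*Example 4 (a Lipschitz Jacobian is not enough).* For small $\epsilon>0$ and $|a|\le1-\epsilon$, consider the real function

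$$f_a(x)=\epsilon^2+\max(|x|-1,0)^2-\epsilon^2\max\big(1-(x-a)^2/\epsilon^2,\,0\big)^2.$$

Its derivative has Lipschitz constant $8$, and its only zero is $a$. It satisfies (A2) with $v_0=0$, $R=2$, and $\rho=1$.

Outside $(a-\epsilon,a+\epsilon)$, the values of $f_a$ and $f_a'$ do not depend on $a$, and $f_a\ge\epsilon^2$. Choose $a$ at random among the centers of $\lfloor1/\epsilon\rfloor$ disjoint such intervals. Any method based on evaluations then needs order $1/\epsilon$ of them to reach a residual below $\epsilon^2$ with probability $1/2$. In this class a residual $O(u)$ therefore costs at least order $u^{-1/2}$ evaluations.

## 5. Conclusions

Near an isolated zero of a holomorphic system, the conditioning of the solution does not limit the residual attainable in working precision. Given bounds that describe the neighborhood, and for sufficiently small $u$, Newton's method with series corrections and random targets attains a residual $O(u)$ and a forward error $O(u^{1/\mu})$ with high probability. The cost is polylogarithmic in $1/u$, and the bounds are uniform under perturbation of the system.

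For simple eigenvalues of pencils, under the hypotheses of Corollary 3.2, ordinary refinement has limiting backward error at most $4\bar\gamma_n+6u$, with no factor depending on the scaling.

We have not optimized the constants or the powers of the logarithm, and we report no numerical experiments. A practical version would need adaptive step sizes. Nonisolated zeros, which include eigenvalues of geometric multiplicity greater than one, are not covered.
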